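# A Short Proof of the Convexity Theorem in Dual Fast Gradient Certification

Claude

*Autonomous unpublished manuscript*

**Abstract** Certifying the dual fast gradient method for a parametric convex program requires the worst case distance between an initial iterate and the set of Lagrange multipliers. Richter, Jones and Morari proved that the squared distance is a closed convex function of the parameter plus an explicit quadratic. Their theorem assumes an affine initialization and a description of the multiplier set by a nonnegative gap function, whose convex part is strongly convex in the primal variable and whose constraint has uniformly bounded multipliers. We give a short proof under the same assumptions. One compactness argument replaces the duality and parametric stability theorems used in the original, and one completion of a square covers both of its cases. An example shows that the constant 1/4 in the convexity criterion cannot be lowered under these assumptions.

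**Keywords** Fast Gradient Method · Certification · Value Function · Penalty Function

## 1 Introduction

**Motivation** An optimization method that runs under a deadline needs an iteration bound that is valid for all data it may receive. For dual gradient methods, such a bound involves the largest distance, over a set of parameters, from the initial iterate to a Lagrange multiplier. This maximum is hard to find without structure. If the squared distance is convex in the parameter and the parameter set is a polytope, it suffices to inspect the vertices.

**Problem Setup and Previous Work** Richter et al (2013) consider the program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathbb X, \tag{1}$$

where $f$ is a strongly convex quadratic, $A\in\mathbb R^{m\times n}$, the set $\mathbb X\subseteq\mathbb R^n$ is closed and convex, and $b$ is the parameter. Their main structural result, Theorem 3 of that paper, gives conditions under which the squared distance is closed and convex, either outright or after a concave quadratic is subtracted.

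Their proof obtains strong duality for an auxiliary program from Gol'šteĭn (1972, Theorem 2). It finds a common multiplier through the theorem of Gauvin (1977) or, alternatively, exact penalty theory. It then treats two cases, one by Schur's lemma and one by completing a square, and takes closedness from Bank et al (1982, Theorem 4.3.4). We know of no other proof.

**Contribution and Outline** We prove the theorem with its hypotheses and conclusions unchanged, and without any of these tools except the completed square. The main simplification is that strong duality, attainment and closedness are all instances of one limit statement, which has a direct proof.

Section 2 reviews the background, and Section 3 lists the assumptions. Section 4 states and proves the theorem, compares the two proofs, and shows that the constant in the theorem is sharp. Section 5 discusses what remains open.

## 2 Review and Related Work

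**Lagrange Relaxation** Let $\Lambda^*(b)$ be the set of maximizers of the dual function of (1),

$$d(\lambda;b)=\min_{x\in\mathbb X}\ f(x)+\lambda^T(Ax-b).$$

Suppose that this set is nonempty and that the fast gradient method starts from $\lambda_0(b)$. The iteration bound of Richter et al (2013, Theorem 2), which rests on Nesterov (2004, Theorem 2.2.3), grows with the supremum over the parameters of

$$h^*(b)=\min_{\lambda\in\Lambda^*(b)}\|\lambda-\lambda_0(b)\|^2 . \tag{2}$$

Under strong duality, $\Lambda^*(b)$ consists of those $\lambda$ for which some feasible $x$ satisfies a single inequality $\phi(x,\lambda)+\lambda^Tb\le0$. For $f(x)=\frac12x^THx+g^Tx$, one choice (Richter et al 2013, Lemma 1) is

$$\phi(x,\lambda)=x^THx+g^Tx+\sigma_{\mathbb X}(-Hx-g-A^T\lambda), \tag{3}$$

where $\sigma_{\mathbb X}$ is the support function of $\mathbb X$. This explains the form of program (4) below. Nothing in this paragraph is used in our proofs.

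**Related Work** Patrinos and Bemporad (2014) bound the multipliers in model predictive control by a different route, through a program with complementarity constraints. Multipliers for gap constraints are studied in connection with exact regularization by Friedlander and Tseng (2007) and Charitha et al (2014).

The ideas in our proof have the following sources. The use of one multiplier for all parameters and the completed square are due to Richter et al (2013, (11)–(13)). Our limit argument is the classical convergence argument for penalty methods (Fiacco and McCormick 1968), applied while the parameter moves. For the general principles behind it, see Rockafellar and Wets (1998, Theorem 1.17) on level boundedness and Dolgopolik (2024) on duality gaps. We prove the instance we need directly.

## 3 Definitions and Assumptions

We work in the setting of Richter et al (2013, Theorem 3).

**Assumption 1** *The set $\mathbb X$ is closed and convex. The parameter set $\mathbb B_c\subseteq\mathbb R^m$ is compact and convex, and for each $b\in\mathbb B_c$ the set*

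$$\mathbb F(b)=\{(x,\lambda)\in\mathbb X\times\mathbb R^m \mid Ax=b\}$$

*is nonempty. The initial iterate is $\lambda_0(b)=Kb+\hat\lambda_0$ with $K$ symmetric.*

**Assumption 2** *The function $\phi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is closed and jointly convex, and*

- *(i) $\phi(\cdot,\lambda)$ is strongly convex for each $\lambda$;*
- *(ii) $\phi(x,\lambda)+\lambda^Tb\ge0$ for all $b\in\mathbb B_c$ and $(x,\lambda)\in\mathbb F(b)$.*

**Definition 1 (Distance Program and Its Dual)** *For $b\in\mathbb B_c$ and $\nu\ge0$, let*

$$p^*(b)=\inf\big\{\|\lambda-\lambda_0(b)\|^2 \ \big|\ (x,\lambda)\in\mathbb F(b),\ \ \phi(x,\lambda)+\lambda^Tb\le0\big\}, \tag{4}$$

$$q(\nu;b)=\inf_{(x,\lambda)\in\mathbb F(b)}\ \|\lambda-\lambda_0(b)\|^2+\nu\big(\phi(x,\lambda)+\lambda^Tb\big), \tag{5}$$

*and $q^*(b)=\sup_{\nu\ge0}q(\nu;b)$.*

Each $q(\nu;b)$ is finite and nonnegative. Moreover $q^*(b)\le p^*(b)$, because the last term in (5) vanishes at the feasible points of (4).

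**Definition 2 (Multiplier)** *A multiplier for (4) is a maximizer of $q(\cdot\,;b)$ over $\nu\ge0$.*

**Definition 3 (Closed Function)** *A function on $\mathbb B_c$ is closed if its sublevel sets are closed, that is, if it is lower semicontinuous.*

**Remark 1** Definition 2 does not presuppose a zero duality gap, or even that (4) is feasible. A multiplier in the stricter sense $q(\nu;b)=p^*(b)$ is also a maximizer, so both conventions are covered.

We use three elementary facts about convex functions on Euclidean space:

- A real-valued convex function on the whole space is continuous.
- A strongly convex function has bounded sublevel sets.
- Minimizing a jointly convex function over some of its variables, subject to jointly convex constraints, leaves a convex function of the others.

## 4 Convexity of the Squared Distance

**Theorem 1 (Richter et al 2013, Theorem 3)** *Let Assumptions 1 and 2 hold. Suppose that for each $b\in\mathbb B_c$ program (4) has a multiplier $\nu^*(b)$, and that $\nu_c^*=\sup_{b\in\mathbb B_c}\nu^*(b)$ is finite. Then the infimum in (4) is attained for each $b\in\mathbb B_c$, and*

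$$p^*(b)=Q(b)+\psi^*(b),\qquad Q(b)=\nu_c^*\,b^T\Big(K-\frac{\nu_c^*}{4}I\Big)b, \tag{6}$$

*where $\psi^*$ is closed and convex on $\mathbb B_c$. In particular, on $\mathbb B_c$:*

- **S1** *If $K\succeq\frac{\nu_c^*}{4}I$, then $p^*$ is closed and convex.*
- **S2** *If $K\preceq\frac{\nu_c^*}{4}I$, then $p^*$ is a concave quadratic plus a closed convex function.*

### 4.1 Proof of the Theorem

*Step 1: One limit.* We claim the following.

> $(\ast)$ If $b_k\to b$ in $\mathbb B_c$ and $q^*(b_k)\le\alpha<\infty$ for all $k\ge1$, then (4) has, at the parameter $b$, a feasible point of cost at most $\alpha$.

Since $q(k;b_k)\le\alpha$, there are $(x_k,\lambda_k)\in\mathbb F(b_k)$ with

$$\|\lambda_k-\lambda_0(b_k)\|^2+k\big(\phi(x_k,\lambda_k)+\lambda_k^Tb_k\big)\le\alpha+1/k. \tag{7}$$

By (ii), both summands are nonnegative, so each is at most $\alpha+1/k$. Hence $(\lambda_k)$ is bounded and $\phi(x_k,\lambda_k)$ is bounded above. Joint convexity gives

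$$2\,\phi(x_k/2,\,0)\le\phi(x_k,\lambda_k)+\phi(0,-\lambda_k). \tag{8}$$

As $\phi$ is continuous, the right side is bounded above, so $(x_k)$ is bounded by (i). A cluster point $(x,\lambda)$ of $(x_k,\lambda_k)$ lies in $\mathbb F(b)$. By (7), it satisfies $\phi(x,\lambda)+\lambda^Tb\le0$ and $\|\lambda-\lambda_0(b)\|^2\le\alpha$. This proves $(\ast)$.

Apply $(\ast)$ with $b_k\equiv b$ and $\alpha=q^*(b)$, which is finite because a multiplier exists. Since $q^*\le p^*$, we find that (4) is attained and that $p^*=q^*$. Statement $(\ast)$ then says that the sublevel sets of $p^*$ are closed. As $Q$ is continuous, $\psi^*=p^*-Q$ is closed.

*Step 2: One square.* Write $\nu=\nu_c^*$. By (ii), $q(\cdot\,;b)$ is nondecreasing. It is maximal at $\nu^*(b)\le\nu$, hence also at $\nu$, so $p^*(b)=q(\nu;b)$. Substituting the identity

$$\|\lambda-\lambda_0(b)\|^2+\nu\lambda^Tb=\big\|\lambda-\lambda_0(b)+\tfrac\nu2b\big\|^2+\nu\hat\lambda_0^Tb+Q(b)$$

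into (5) gives

$$\psi^*(b)=\inf_{(x,\lambda)\in\mathbb F(b)}\ \big\|\lambda-\lambda_0(b)+\tfrac\nu2b\big\|^2+\nu\hat\lambda_0^Tb+\nu\phi(x,\lambda).$$

The objective and the constraints are jointly convex in $(x,\lambda,b)$, so $\psi^*$ is convex. Finally, $Q$ is convex in case S1 and concave in case S2. $\square$

### 4.2 Comparison with the Original Proof

Step 2 is the computation that Richter et al use for S2 and for their Remark 3. It is valid for every $K$, so S1 needs no separate argument by Schur's lemma. The monotonicity of $q(\cdot\,;b)$ makes Gauvin's theorem unnecessary.

Step 1 takes the place of the theorems of Gol'šteĭn and of Bank et al. Those are applied in the original proof through strong convexity of the Lagrangian in the pair $(x,\lambda)$. We never need that property: inequality (8) reduces the question to the growth of the single function $\phi(\cdot,0)$.

**Remark 2** The proof of $(\ast)$ uses no multiplier, and if $q^*(b)=+\infty$ then $p^*(b)=+\infty$ as well. Thus Assumptions 1 and 2 alone imply that $p^*=q^*$, that this function is closed, and that (4) is attained whenever it is feasible. The bounded multipliers are needed only for the convexity statement.

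**Remark 3** For unbounded $\mathbb X$, the function (3) may take the value $+\infty$. The theorem holds for such closed convex $\phi$ too, if each $\mathbb F(b)$ is replaced by its intersection with $\operatorname{dom}\phi$ and this intersection is nonempty. Lower semicontinuity suffices for passing to the limit in (7), so only (8) needs a substitute. We use the standard ray argument (cf. Rockafellar 1970, Theorem 8.4).

All $(x_k,\lambda_k)$ lie in one sublevel set of $\phi$, which is closed and convex. Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$ along a subsequence. For each $t>0$, this sublevel set then contains the limit

$$\lim_k\Big[(x_1,\lambda_1)+\tfrac{t}{\|x_k\|}\,(x_k-x_1,\ \lambda_k-\lambda_1)\Big]=(x_1+tv,\ \lambda_1).$$

So $\phi(\cdot,\lambda_1)$ is bounded above on a ray, which contradicts (i).

### 4.3 Sharpness of the Constant

The following example is independent of the proof above. It shows that the threshold produced by completing the square is the best possible.

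**Theorem 2** *For every $c<1/4$ there are data with $n=m=1$ that satisfy the hypotheses of Theorem 1 and $K\ge c\,\nu_c^*$, but for which $p^*$ is not convex.*

*Proof* Fix $\epsilon\in(0,1)$. Let $A=1$, $\mathbb X=\mathbb B_c=[\frac12,2]$, $K=1-2\epsilon$ and $\hat\lambda_0=2$. Let $\ell$ be the convex function that equals $1/x-\epsilon x$ for $x\ge\frac12$ and is continued by its tangent for $x<\frac12$. Put

$$\phi(x,\lambda)=\epsilon x^2-1+4\max\{\ell(x)-\lambda,\,0\}.$$

This function is finite, jointly convex and strongly convex in $x$. For $b\in\mathbb B_c$ and $t=\lambda-\ell(b)$,

$$\phi(b,\lambda)+\lambda b=\max\{bt,\ (b-4)t\},$$

which is nonnegative and vanishes only at $t=0$. Hence (ii) holds, and $p^*(b)=u(b)^2$ with

$$u(b)=\lambda_0(b)-\ell(b)=(1-\epsilon)b+2-1/b>0 .$$

For $\nu=2u(b)/b$, the objective in (5) is at least

$$(t-u(b))^2+2u(b)t=t^2+u(b)^2\ge p^*(b).$$

Therefore

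$$\nu^*(b)=2u(b)/b=4-2\epsilon-2(1-1/b)^2$$

is a multiplier, and $\nu_c^*=4-2\epsilon$. The ratio $K/\nu_c^*$ tends to $1/4$ as $\epsilon\to0$, so it exceeds $c$ for small $\epsilon$. However, $u(1)=u'(1)=2-\epsilon$ and $u''(1)=-2$, which gives

$$(p^*)''(1)=-2\epsilon(2-\epsilon)<0. \qquad\square$$

## 5 Discussion

The proof shows what each hypothesis contributes. Strong convexity keeps the primal variable bounded. Nonnegativity of the gap turns the Lagrangian into a penalty function. The uniform bound on the multipliers limits the curvature that the bilinear term $\lambda^Tb$ can remove.

Two questions are not settled here. Theorem 2 concerns general functions $\phi$, and we do not know whether the constant $1/4$ is also sharp for the particular function (3). The problem of verifying that $\nu_c^*$ is finite and computing it, posed by Richter et al (2013, Section 5), is likewise untouched by our argument.
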